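\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tW}{\widetilde{W}}
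\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\Tr}{Tr}

\title{On the Semi-Algebraicity of Exact Reznick, Hilbert-Artin\\ and Schm\"udgen's Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the set of polynomials, possibly with zeros, that have an exact sum of squares (SOS) representation when its degree is not prescribed.

We prove that the forms $f$ of degree $d$ in $n$ variables such that $(X_1^2+\dots+X_n^2)^D f$ is SOS for some $D$ make up a semi-algebraic set defined over the rationals, although $D$ is unbounded. The same holds for Schm\"udgen's representations on compact sets, even when the constraints vary. This solves the definability form of the membership problem for preorderings of compact sets, in every dimension. Both results come from a theorem on Hilbert-Artin's representations: the poles that no such representation can avoid depend semi-algebraically on the input. As consequences, the locus of these poles has bounded degree, and inputs of fixed format can be tested for the existence of a representation in time quasi-linear in their bit size. The proof does not give explicit bounds.
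\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)$, let $\Sigma$ be the cone of sums of squares (SOS) in $\R[X]$, and put $G_n=X_1^2+\dots+X_n^2$. Given $g=(g_1,\dots,g_m)$ in $\R[X]$, we set $g_0=1$ and
\[
S=\{x\in\R^n: g_1(x)\ge0,\dots,g_m(x)\ge0\},\qquad \cQ(g)=\sum_{j=0}^m\Sigma\, g_j .
\]
The preordering $\cT(g)$ is defined as $\cQ(g)$ is, from all products of distinct $g_j$. A polynomial $f$ has a \emph{Putinar's representation} if $f\in\cQ(g)$, and a \emph{Schm\"udgen's representation} if $f\in\cT(g)$. A form $f$ has a \emph{Reznick's representation} if $G_n^Df\in\Sigma$ for some $D$. By a \emph{Hilbert-Artin's representation} we mean a relation $h^2f\in\cQ(g)$ with $h\ne0$; the classical case is $m=0$. This paper is about the inputs for which these representations exist.

Strict positivity is enough for Reznick's representations \cite{Rez95}, for Schm\"udgen's if $S$ is compact \cite{Schm91}, and for Putinar's if $\cQ(g)$ is archimedean \cite{Put93}. Magron and Safey El Din \cite{MS21} turn such statements into exact algorithms. Their procedures raise the degree until the input enters the interior of an SOS cone, and they leave inputs on the boundary for later work. Zeros cannot be ignored, however: to certify the exact minimum $f^\star$ of $f$, one has to represent $f-f^\star$.

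When $f$ has zeros, a representation may exist in no degree at all. The obstruction is local. A point $z\in\C^n$ is a \emph{bad point} of $(f,g)$ if $h(z)=0$ for all $h\in\R[X]$ such that $h^2f\in\cQ(g)$. We write $\cB(f,g)$ for the algebraic set of bad points. For $m=0$ and $f\ge0$, it has codimension at least three \cite{Del80,Sch01}, and Benoist \cite{Ben22} showed that it is not determined by the completed local rings. Conditions that ensure a representation are given in \cite{Mar06,Sch06,BSS12,Nie14}, and deciding the exactness of Lasserre's hierarchy is NP-hard \cite{Var24}.

The inputs having a representation of a given degree form a semi-algebraic set. The union of these sets over all degrees is in general not reached at any finite stage \cite{Rez05,Sch05}, so there is no evident reason for it to be semi-algebraic. Whether it is so is the \emph{membership problem} studied by Augustin \cite{Aug08}. She answers it positively for saturated preorderings, for quadratic modules with degree bounds, and in one variable. Recent algorithms for inputs with zeros \cite{CK26} treat the univariate saturated case. We know of no earlier answer for general preorderings of compact sets, or for Reznick's representations, in arbitrary dimension.

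\paragraph{Main contributions.}
Fix $n$, $m$ and a bound $d$ on the degrees of $f$ and the $g_j$. We prove that the following sets are semi-algebraic and defined over $\Q$:
\begin{itemize}
\item the triples $(f,g,z)$ such that $z\in\cB(f,g)$, with no assumption on $S$ (Theorem~\ref{th:main});
\item the forms having a Reznick's representation (Theorem~\ref{th:global});
\item the pairs $(f,g)$ such that $S$ is compact and $f\in\cT(g)$ (Theorem~\ref{th:global}).
\end{itemize}
Thus finitely many polynomial inequalities on the coefficients decide whether an infinite hierarchy of semidefinite programs is ever exact. Putinar's representations are covered once $m+1$ redundant constraints are added. We also obtain that the degree of $\cB(f,g)$ is bounded in terms of $n,m,d$.

The proof considers a sequence of real inputs and its limit over a non-archimedean real closed field $R$. We show that a condition on the limit alone decides whether the members of the sequence have a representation. The limit need not have one, since the degrees may tend to infinity. So in Section~\ref{sec:prelim} we relax SOS identities to \emph{balanced families}, in which a Gram matrix is chosen separately at each point, with a uniform condition number. Section~\ref{sec:fields} shows that, over function fields, the absence of balanced families has a finite explanation, which passes to the sequence. Section~\ref{sec:HA} uses this to run a facial reduction over $R[X]$. This process may be infinite, but its limit is described by finitely many \'etale charts. Section~\ref{sec:global} derives the global statements.

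Several ideas come from earlier work. Facial reduction is due to Borwein and Wolkowicz \cite{BW81}; see \cite{Lap20} for exact SOS decompositions and \cite{BSS12} for positivity inside ideals. Section~\ref{sec:fields} is modelled on the local-global principle of Br\"ocker and Prestel for one weakly isotropic quadratic form \cite{Bro74,Pre84}. Here we need it for systems of forms and uniformly in parameters. Replacing a valuation by a discrete one, as in the Appendix, is in the spirit of \cite{KP84,Schu86}.

\section{Preliminaries}\label{sec:prelim}

Rings are commutative and contain $\Q$. We write $\Sigma[A]$ for the sums of squares of a ring $A$. We use the Artin-Schreier theory and Tarski's principle as in \cite{BCR98}. The identity $(x\pm y)(x\pm y)^\top=xx^\top+yy^\top\pm(xy^\top+yx^\top)$ shows that, for every symmetric matrix $\gamma$ over $A$,
\begin{equation}\label{eq:dom}
\text{there is $s\in\Sigma[A]$ such that both $sI\pm\gamma$ are sums of matrices $xx^\top$.}
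\end{equation}

\paragraph{Null families.}
A \emph{quadratic map} $q:E\to F$ between $A$-modules is given by $q(v)=b(v,v)$, with $b$ symmetric and bilinear. For a submodule $U\subset E$, we let $b(U,U)$ be the submodule generated by the values of $b$ on $U$. For a finite family $\bv=(v_1,\dots,v_r)$ in $E$ and a symmetric matrix $\gamma$, put
\[
\langle\gamma,\bv\rangle=\sum_{k,l}\gamma_{kl}\,b(v_k,v_l).
\]
The family is \emph{null} if $\sum_kq(v_k)=0$. We denote by $W(q)$ the set of vectors that belong to some null family.

\begin{lemma}\label{le:null}
Let $A$ be Noetherian and $E$ finitely generated. Then $W=W(q)$ is a submodule, it is generated by one null family, and it commutes with localization. If $\sum_kq(v_k)\in b(W,W)$, then all $v_k$ lie in $W$.
\end{lemma}

\begin{proof}
A vector $v$ is in $W$ exactly when $-q(v)$ is a sum of values of $q$. This property is stable under scaling. It is stable under addition because $-q(v+w)=q(v-w)-2q(v)-2q(w)$. The next two claims follow by concatenating null families and by clearing denominators. For $v,w\in W$, the element $4b(v,w)=q(v+w)-q(v-w)$ is a sum of values. Hence so is every element of $b(W,W)$, which gives the last claim.
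\end{proof}

\paragraph{Specialization.}
Fix a non-principal ultrafilter on $\N$, to which the words ``almost all $i$'' refer. Let $\R^*$ be the corresponding ultrapower of $\R$, and let $R$ be a real closed subfield of $\R^*$.

Each $a\in R$ is the class of a sequence of real numbers $a_i$. So an object described by finitely many elements of $R$ has real \emph{specializations}, which we denote by the subscript $i$. This applies to polynomials, to finitely generated algebras and modules (through presentations), and to maps between them. Two descriptions of an object have isomorphic specializations for almost all $i$. Any finite set of polynomial identities, and any first-order sentence about the ordered field $R$, stays true for almost all $i$.

Van den Dries and Schmidt \cite{DS84} proved that the ultrapower of $\R[X]$ is faithfully flat over $\R^*[X]$, and that prime ideals of $\R^*[X]$ generate prime ideals in it. Since $\R^*/R$ is a regular field extension, this gives the following facts.
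\begin{itemize}
\item[(S1)] For finitely generated modules over a finitely generated $R$-algebra, specialization commutes with kernels, images, intersections and colon ideals. An inclusion $U\subset U'$ holds if and only if $U_i\subset U'_i$ for almost all $i$.
\item[(S2)] The specializations of a finitely generated domain are domains for almost all $i$.
\end{itemize}
By (S2), a finitely generated field $K$ over $R$ has specializations $K_i$, and so does linear algebra over $K$. Also by (S2), if $L=K(x_1,\dots,x_p)[y]/(P)$ is a field, then $L_i=K_i(x_1,\dots,x_p)[y]/(P_i)$.

\paragraph{Balanced families.}
Let $c\in R$, $c\ge1$. A symmetric matrix $\gamma$ over a real closed extension of $R$ is \emph{$c$-definite} if $c^{-1}I\preceq\gamma\preceq cI$. Its entries then lie in $[-c,c]$.

Let $K\supset R$ be a field. A space $\cL$ of symmetric matrices over $K$ is \emph{balanced} if there is $c\in R$ such that, for every real closed $K'\supset K$, the space $\cL\otimes K'$ contains a $c$-definite matrix. Given a quadratic map $q$ between finite-dimensional $K$-spaces, a family $\bv$ is \emph{balanced} if $\{\gamma:\langle\gamma,\bv\rangle=0\}$ is balanced. This property is preserved by concatenation and by field extension. We let $\tW(q)$ be the span of all balanced families. It is spanned by one of them.

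When the constant $c$ is real, the pointwise Gram matrices can be glued. The proof begins with the rounding and projection step of \cite{PP08}.

\begin{lemma}\label{le:round}
Let $K\supset\R$ be a field, and let $\cL$ be a space of symmetric $r\times r$ matrices over $K$, balanced with a constant $c\in\R$. Then $\cL$ contains a matrix $TT^\top$, where $T$ is a matrix over $K$ of rank $r$.
\end{lemma}

\begin{proof}
If $K$ is not real, write $0=(1+\sum_k a_k^2)I$. Assume that $K$ is real. There is a finite set of rational symmetric matrices such that every $c$-definite matrix, over any real closed extension of $\R$, is within Frobenius distance $1/(2c)$ of one of them. Let $\gamma_1,\dots,\gamma_p\in\cL$ be their orthogonal projections for the trace form. Projection does not increase distances. So there is a real $C\ge1$ such that, at every ordering of $K$, all $\gamma_j$ lie between $-CI$ and $CI$, and some $\gamma_j$ satisfies $\gamma_j\succeq I/(2c)$.

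Put $\theta_j=1/\Tr\big((2CI-\gamma_j)^M\big)$. If $\lambda_j$ is the least eigenvalue of $\gamma_j$ at an ordering, then $\theta_j$ lies between $r^{-1}(2C-\lambda_j)^{-M}$ and $(2C-\lambda_j)^{-M}$. Therefore, at every ordering,
\[
\sum_j\theta_j\gamma_j\ \succeq\ \Big(\frac{1}{2cr}\Big(2C-\frac1{2c}\Big)^{-M}-pC\,(2C)^{-M}\Big)I .
\]
The right-hand side is positive definite for large $M$. Diagonalize the left-hand side by a congruence over $K$. The diagonal entries are totally positive, hence are sums of squares.
\end{proof}

\section{Exact SOS relations over function fields}\label{sec:fields}

In this section, $K$ is a finitely generated field over $R$ of transcendence degree $\rho$, and $q:E\to F$ is a quadratic map between finite-dimensional $K$-spaces. Our goal is the following statement. The null families in it may have arbitrarily large degree.

\begin{theorem}\label{th:field}
For almost all $i$, one has $W(q_i)\subset\tW(q)_i$.
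\end{theorem}

We call $q$ \emph{full} over an extension $L$ of $K$ if $E\otimes L$ is spanned by a balanced family. A \emph{quotient} of $q$ over $L$ is a quadratic map $q':E'\to F'$ with $E'\ne0$, together with linear maps $\phi:E\otimes L\to E'$ and $\psi:F\otimes L\to F'$, such that $\phi$ is onto and $q'\circ\phi=\psi\circ q$. The map $\phi$ preserves null families and balanced families.

\subsection{A local-global principle}

\begin{proposition}\label{pr:lg}
If $q$ is not full over $K$, then one of the following holds.
\begin{itemize}
\item[(a)] Over some real closure of $K$, there is a linear form $\psi$ such that $\psi\circ q$ is non-zero and positive semidefinite.
\item[(b)] There is a non-trivial non-archimedean absolute value on $K$, trivial on $R$ and with real residue field, such that $q$ is not full over the completion.
\end{itemize}
\end{proposition}

\begin{proof}
Identify $E$ with $K^a$, with standard basis $\mathbf e$, and let $\cL=\{\Gamma:\langle\Gamma,\mathbf e\rangle=0\}$. View a spanning family as a matrix $V$ of rank $a$, and put $G=VV^\top$. Over a real closed field, the matrices $V\gamma V^\top$ with $\gamma$ $c$-definite are exactly those between $c^{-1}G$ and $cG$. To see this, write $V=G^{1/2}O$ with $OO^\top=I$.

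Say that $G$ is \emph{good} at an ordering $\pi$ of $K$, with real closure $K_\pi$, if $\cL\otimes K_\pi$ contains a matrix between $c^{-1}G$ and $cG$ for some $c\in R$. Sums and positive multiples of good matrices are good. For fixed $c$, the condition is open and closed in the compact space of orderings, by quantifier elimination. So a matrix $G$ that is good at every ordering comes from a balanced family.

Assume that (a) and (b) both fail. We first attach to each ordering $\pi$ a matrix $G_\pi$, of the form $VV^\top$, such that:
\begin{itemize}
\item $G_\pi$ is good and $G_\pi\succ I$ on a neighbourhood of $\pi$;
\item at every ordering, $G_\pi$ is good or $G_\pi\preceq cI$ for some $c\in R$.
\end{itemize}

As (a) fails, convex separation gives a positive definite matrix in $\cL\otimes K_\pi$. If $R$ is cofinal in $(K,\pi)$, it is cofinal in $K_\pi$, and $G_\pi=2I$ works.

Otherwise, the convex hull of $R$ is a proper valuation ring of finite rank. Its rank one coarsening defines an absolute value $|\cdot|_\pi$, trivial on $R$ and with real residue field. As (b) fails, there is a spanning balanced family $\widehat V$ over the completion. Take $V$ over $K$ close to $\widehat V$. Then $G=VV^\top$ lies between $\frac12\widehat V\widehat V^\top$ and $2\widehat V\widehat V^\top$ at every ordering of the completion. Hence $G$ is good at every ordering $\pi'$ whose absolute value is equivalent to $|\cdot|_\pi$, since such orderings extend to the completion.

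Let $Y$ be the compact set of orderings where $G$ is not good. For $\pi'\in Y$, there is $s\in K^\times$ such that $s^2G\succ I$ at $\pi$ and $s^2G\prec cI$ at $\pi'$, for some $c\in R$. Indeed, the second condition is automatic if $R$ is cofinal for $\pi'$, and otherwise we apply weak approximation to $|\cdot|_\pi$ and $|\cdot|_{\pi'}$. Finitely many such elements $s_1,\dots,s_p$ serve all of $Y$. If $Y$ is empty, take one element satisfying the first condition. The sum of squares $\theta=p/\sum_js_j^{-2}$ lies between $\min_js_j^2$ and $p\min_js_j^2$. So $G_\pi=\theta G$ works.

Now cover the space of orderings by finitely many of the above neighbourhoods, and add the corresponding $G_\pi$. At any ordering, the sum $G'$ of the summands that are good there satisfies $G'\succeq I$. The total sum therefore lies between $G'$ and $cG'$ for some $c\in R$. It is good everywhere, so $q$ is full.
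\end{proof}

\subsection{Obstructions over complete fields}

\begin{lemma}\label{le:norm}
Let $\Omega\supset K$ be complete for a non-trivial non-archimedean absolute value, trivial on $R$ and with real residue field. Assume that $q$ is not full over $\Omega$. Then there are a quotient $q':E'\to F'$ over $\Omega$ and a function $\|\cdot\|:F'\to\R_{\ge0}$, vanishing only at $0$, with the following properties.
\begin{itemize}
\item[(i)] $\|\xi+\xi'\|\le\max(\|\xi\|,\|\xi'\|)$, and $\|a\xi\|\le|a'|^2\|\xi\|$ whenever $|a|\le|a'|^2$.
\item[(ii)] $\|v\|:=\|q'(v)\|^{1/2}$ is an ultrametric norm on $E'$, and $\|b'(v,w)\|\le\max(\|v\|,\|w\|)^2$.
\item[(iii)] Let $\bv$ be a family in $E'$, and write $b'(v_k,v_l)=\xi_{kl}+\xi'_{kl}$. Suppose that, for some $c\in R$, the equation $\sum\gamma_{kl}\xi_{kl}=0$ has a $c$-definite solution over every real closed extension of $\Omega$. Then $\max_k\|v_k\|^2\le\max_{k,l}\|\xi'_{kl}\|$.
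\end{itemize}
\end{lemma}

\begin{proof}
Extend scalars to $\Omega$. We may assume $F=b(E,E)$. Let $C$ be the set of $\xi\in F$ for which there are a family $\bv$ and $c\in R$ such that, over every real closed extension of $\Omega$, one has $\xi=\langle\gamma,\bv\rangle$ for some $c$-definite $\gamma$. The set $C$ contains the values of $q$. It is stable under addition and under multiplication by $\Sigma[\Omega]$.

Let $u$ be the sum of the values of $q$ on a basis. Since $q$ is not full, $-u\notin C$. By \eqref{eq:dom}, the number
\[
\|\xi\|=\inf\{|s|: s\in\Sigma[\Omega],\ su+\xi\in C,\ su-\xi\in C\}
\]
is finite. We have $\|u\|\ge1$. Indeed, if $|s|<1$, then $1-s$ is a non-zero square, so $(s-1)u\notin C$.

We first prove (i)--(iii) for $q$ itself, with seminorms in place of norms. The residue field is real, so $|s+s'|=\max(|s|,|s'|)$ on $\Sigma[\Omega]$. This gives the first part of (i). For the second, let $a'\neq0$ and $s'=a'^2+a^2/a'^2$. Then $|s'|=|a'|^2$, both $s'\pm a$ are sums of squares, and
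\[
(s'+a)(su\pm\xi)+(s'-a)(su\mp\xi)=2(s'su\pm a\xi).
\]

For (iii), choose $s\in\Sigma[\Omega]$ such that all $su\pm\xi'_{kl}$ lie in $C$, with $|s|$ as close to $\max\|\xi'_{kl}\|$ as we wish. Let $r$ be the length of $\bv$, and let $\gamma$ be a $c$-definite solution. Then $\langle\gamma,\bv\rangle=\sum\gamma_{kl}\xi'_{kl}$, and so
\[
2r^2c\,su=\langle\gamma,\bv\rangle+\sum_{k,l}\Big[\Big(c+\frac{\gamma_{kl}}2\Big)(su-\xi'_{kl})+\Big(c-\frac{\gamma_{kl}}2\Big)(su+\xi'_{kl})\Big].
\]
The coefficients in the brackets lie in $[c/2,3c/2]$. Moreover, $\gamma$ stays $2c$-definite when we add $\pm1/(2c)$ to its $k$-th diagonal entry. By concatenating families, we get $2r^2c\,su\pm q(v_k)/(2c)\in C$. Hence $\|q(v_k)\|\le|s|$, which proves (iii).

Property (i) gives $\|q(av)\|=|a|^2\|q(v)\|$. Apply (iii) to the family $(v+w,v-w)$, with $\gamma=I$ and $\xi'=\mathrm{diag}(2q(v),2q(w))$. We get $\|v\pm w\|\le\max(\|v\|,\|w\|)$, and the bound on $b$ follows by polarization.

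The zero sets $E^0$ and $F^0$ of the two functions $\|\cdot\|$ are subspaces, and $E^0\ne E$ because $\|u\|\ge1$. Since $b(v,w)=b(av,a^{-1}w)$, we have $b(E,E^0)\subset F^0$. Take $E'=E/E^0$ and $F'=F/F^0$. Properties (i) and (ii) descend. So does (iii), by lifting the $\xi_{kl}$ through a linear section of $F\to F'$.
\end{proof}

\begin{proposition}\label{pr:disc}
In case (b) of Proposition~\ref{pr:lg}, there are a real field $\kappa$, of transcendence degree less than $\rho$ over $R$, and an $R$-embedding $K\to\kappa((t))$, such that $q$ is not full over $\kappa((t))$.
\end{proposition}

If the absolute value is discrete, this follows from Cohen's structure theorem and Abhyankar's inequality. The other case is treated in the Appendix. Over $\kappa((t))$, the obstruction can be read modulo $t^2$.

\begin{lemma}\label{le:jet}
If $q$ is not full over $\kappa((t))$, then it has a quotient $q'$ which, in suitable bases, has coefficients in $\kappa[[t]]$ and satisfies the following. Let $\bar q$ be the reduction of $q'$ modulo $t^2$, viewed as a quadratic map over $\kappa$. Then every vector of $\tW(\bar q)$ is divisible by $t$.
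\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:norm}. The unit balls $E_0\subset E'$ and $F_0\subset F'$ are $\kappa[[t]]$-modules that span these spaces and contain no line. As $\kappa[[t]]$ is complete, they are free of finite rank. By (ii), $b'(E_0,E_0)\subset F_0$.

Lift a balanced family of $\bar q:E_0/t^2E_0\to F_0/t^2F_0$ to a family $\bv$ in $E_0$. Write $b'(v_k,v_l)=\xi_{kl}+\xi'_{kl}$, with $\xi'_{kl}\in t^2F_0$ and with $\xi_{kl}$ in a fixed $\kappa$-linear complement of $t^2F_0$ in $F_0$. A real closed extension of $\kappa((t))$ is also one of $\kappa$, so (iii) applies. It gives $\|v_k\|\le|t|$, that is, $v_k\in tE_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:field}}

We argue by induction on $\rho$, and for fixed $\rho$ on $\dim E$. There is nothing to prove if $q$ is full. Otherwise, we claim that $q$ has a quotient $q'$ over a finitely generated extension $L$ of $K$ such that $W(q'_i)=0$ for almost all $i$.

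In case (a) of Proposition~\ref{pr:lg}, we take for $q'$ a sum of squares of coordinates, over a subfield $L$ of the real closure. Write $L=R(x)[y]/(P)$ with $P\in R[x,y]$ irreducible. Since $L$ is real, the system $P=0$, $\partial_yP\ne0$ has a solution in $R$. So its specialization has a real solution. Then $L_i$ is real, and $W(q'_i)=0$.

In case (b), take $\kappa$, $q'$ and $\bar q$ from Proposition~\ref{pr:disc} and Lemma~\ref{le:jet}. Let $L\subset\kappa((t))$ be generated over $K$ by the coefficients of $q'$, $\phi$ and $\psi$. Write $L=R(x_1,\dots,x_p)[y]/(P)$ with $P\in R[x,y]$ irreducible. After inverting some generators, we may assume that $x_j,y\in\kappa[[t]]$. Write the coefficients of $q'$ as fractions $P_l(x,y)/P_0(x,y)$, with $P_l,P_0\in R[x,y]$. Fix
\[
M>2\ord\partial_yP(x,y)+\ord P_0(x,y)+2 .
\]
Let $\tilde x,\tilde y$ be the truncations of $x,y$ modulo $t^M$. Let $\kappa_0\subset\kappa$ be generated over $R$ by their coefficients and by those of $\bar q$.

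For almost all $i$, the polynomials $\tilde x_i,\tilde y_i$ in $(\kappa_0)_i[t]$ solve $P_i\equiv0$ modulo $t^M$, and the orders of $\partial_yP$ and $P_0$ are unchanged. Add $t^M\exp(t^j)$ to the $j$-th coordinate of $\tilde x_i$, which makes these coordinates algebraically independent over $\R$. Newton's lemma corrects $\tilde y_i$ to an exact root of $P_i$, without changing it modulo $t^{\ord P_0+2}$. We obtain an embedding $L_i\to(\kappa_0)_i((t))$. Under it, $q'_i$ has power series coefficients and reduces to $\bar q_i$ modulo $t^2$.

A non-zero null family of $q'_i$ can be scaled so that its vectors are integral and not all divisible by $t$. It then gives a vector of $W(\bar q_i)$ that is not divisible by $t$. But the induction hypothesis applies to $\kappa_0$ and gives $W(\bar q_i)\subset\tW(\bar q)_i$. This contradicts Lemma~\ref{le:jet}, and the claim is proved.

By the claim, $\phi_i$ vanishes on $W(q_i)$. Now write $L=K(x')[y']/(P')$. After clearing denominators, a non-zero coordinate of $\phi$ takes the form $\sum_\mu\mu\,\ell_\mu$. Here the $\ell_\mu$ are $K$-linear forms on $E$, and the $\mu$ are distinct monomials in $x',y'$ with $\deg_{y'}\mu<\deg_{y'}P'$. These monomials remain linearly independent over $K_i$ in $L_i$. Choose $\ell_\mu\ne0$, and let $q''$ be the restriction of $q$ to its kernel. All null families of $q_i$ lie in the specialization of this kernel. By induction on $\dim E$,
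\[
W(q_i)=W(q''_i)\subset\tW(q'')_i\subset\tW(q)_i .
\]
This proves the theorem. \hfill$\square$

\section{Exact Hilbert-Artin's representations}\label{sec:HA}

We now pass from fields to polynomial rings. In Sections~\ref{sec:red} and \ref{sec:charts}, we let $A=R[X]$, we let $E$ be a free $A$-module of finite rank, and $q:E\to A$ is a quadratic form. We put $W_i=W(q_i)$. We do not assume that the $W_i$ are the specializations of one module.

\subsection{The reduction procedure}\label{sec:red}

Let $U\subset E$ be a submodule, $\fp$ a prime ideal of $A$, and $N\ge1$. Choose a Noether normalization $R[Y]\subset A$ of $A/\fp$, and let $K=R(Y)$. Then $U/\fp^NU$ and $A/\fp^N$ are finite $R[Y]$-modules. Tensoring them with $K$ gives a quadratic map of finite-dimensional $K$-spaces
\[
\bar q:U_\fp/\fp^NU_\fp\longrightarrow A_\fp/\fp^NA_\fp .
\]
The preimage in $U$ of the $A_\fp$-module generated by $\tW(\bar q)$ is called a \emph{reduction} of $U$ at $(\fp,N)$.

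Let $\cF$ be the smallest set of submodules of $E$ that contains $E$ and is stable under reductions and finite intersections. It depends only on $R$ and $q$, and not on the embedding of $R$ in $\R^*$.

\begin{lemma}\label{le:upper}
If $U\in\cF$, then $W_i\subset U_i$ for almost all $i$.
\end{lemma}

\begin{proof}
Intersections are handled by (S1). Assume that the statement holds for $U$, and let $U'$ be a reduction of $U$. Then $U'/\fp^NU$ is the kernel of an $R[Y]$-linear map $\chi$ from $U/\fp^NU$ to a free module, and $\chi\otimes K$ vanishes on $\tW(\bar q)$. A null family of $q_i$ lies in $U_i$ and yields a null family of $\bar q_i$. By Theorem~\ref{th:field}, it is killed by $\chi_i$. By (S1), it lies in $U'_i$.
\end{proof}

The set $\cF$ need not have a least element, so we take its limit in completions. Let $\widehat A_\fp$ be the completion of $A_\fp$, and put
\[
\cW_\fp=\bigcap_{U\in\cF}U\widehat A_\fp\ \subset\ E\widehat A_\fp .
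\]

\begin{proposition}\label{pr:formal}
Let $\fp$ be a prime ideal of $A$.
\begin{itemize}
\item[(i)] For every $N$, some $U\in\cF$ satisfies $U\widehat A_\fp\subset\cW_\fp+\fp^NE\widehat A_\fp$.
\item[(ii)] There are a family $\bw$ generating $\cW_\fp$ and symmetric matrices $\gamma_1,\dots,\gamma_p$ over $\widehat A_\fp$ such that $\langle\gamma_j,\bw\rangle=0$ for all $j$, and the residues of the $\gamma_j$ span a balanced space over the residue field.
\end{itemize}
\end{proposition}

\begin{proof}
Write $\widehat A=\widehat A_\fp$, $\widehat E=E\widehat A$ and $\cW=\cW_\fp$.

Part (i) is Chevalley's argument. The family $\cF$ is directed and $\widehat E/\fp^N\widehat E$ has finite length. So the modules $U\widehat A+\fp^N\widehat E$ have a least element $M_N$, and $M_{N+1}+\fp^N\widehat E=M_N$. By completeness, $\bigcap_NM_N$ maps onto each $M_N/\fp^N\widehat E$. Submodules of $\widehat E$ are closed, so this intersection is $\cW$.

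For (ii), use the Artin-Rees lemma to choose $N\ge1$ such that
\begin{equation}\label{eq:AR}
\cW\cap\fp^N\widehat E\subset\fp\cW,\qquad b(\cW,\cW)\cap\fp^N\widehat A\subset\fp\,b(\cW,\cW).
\end{equation}
Take $U$ as in (i), and a reduction of $U$ at $(\fp,N)$, with associated map $\bar q$. Let $\bv$ be a family in $U_\fp$ that lifts a balanced family spanning $\tW(\bar q)$. Since the reduction belongs to $\cF$, the module $\cW$ is contained in $\widehat A\bv+\fp^N\widehat E$. By (i), there is a family $\bw$ in $\cW$ congruent to $\bv$ modulo $\fp^N\widehat E$. By \eqref{eq:AR} and Nakayama's lemma, $\bw$ generates $\cW$.

Let $\gamma$ be a symmetric matrix over $K$ with $\langle\gamma,\bv\rangle\in\fp^N\widehat A$. By \eqref{eq:AR}, $\langle\gamma,\bw\rangle\in\fp\,b(\cW,\cW)$. So there is $\gamma'\equiv\gamma$ modulo $\fp$ with $\langle\gamma',\bw\rangle=0$. These matrices $\gamma$ form a balanced space over $K$, and we apply this correction to a basis of it.
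\end{proof}

\subsection{Correctness of the limit}\label{sec:charts}

We prove a converse of Lemma~\ref{le:upper}: the formal modules $\cW_\fp$ are algebraic, and they specialize into $W_i$.

A \emph{chart} at a prime $\fp$ consists of an element $h\in A\setminus\fp$, an \'etale $A_h$-algebra $B$ with $B/\fp B=A_h/\fp A_h$, and a submodule $\cG\subset EB$, subject to three conditions.
\begin{itemize}
\item[(C1)] $\cG_i\subset W_iB_i$ for almost all $i$.
\item[(C2)] $\cG\widehat A_\fp=\cW_\fp$, where $\widehat A_\fp$ is identified with the completion of $B$ at $\fp B$.
\item[(C3)] For every $N$, some $U\in\cF$ satisfies $UB\subset\cG+\fp^NEB$.
\end{itemize}
The \emph{stratum} of the chart is $V(\fp)\setminus V(h)$.

\begin{proposition}\label{pr:chart}
There is a chart at every prime ideal $\fp_0$ of $A$.
\end{proposition}

\begin{proof}
We build a sequence of charts. Let $\fa\subset\fp_0$ be the ideal generated by the elements $h$ of the charts built so far; initially $\fa=0$. Let $\fp\subset\fp_0$ be a minimal prime over $\fa$. We shall build a chart at $\fp$ such that $h\fp\subset\sqrt{\fa}$, and such that $h\in\fp_0$ unless $\fp=\fp_0$. The ideal $\fa$ then increases strictly, so the process reaches $\fp=\fp_0$.

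The conditions $h\fp\subset\sqrt{\fa}$ imply that a prime not containing $h$ lies in the new stratum or in an earlier one. They are expressed by finitely many identities, so the same is true after specialization.

\smallskip\noindent\emph{Step 1: construction.}
Take $\bw$, $\gamma_j$ and $N$ from Proposition~\ref{pr:formal} and its proof. Let $(h',B',\cG')$ be an earlier chart, at a prime $\fp'$, and consider the Noetherian ring $\Lambda=\widehat A_\fp\otimes_AB'$. By (C3), the family $\bw$ lies in $\cG'\Lambda+\fp'^ME\Lambda$ for all $M$. By Krull's intersection theorem,
\begin{equation}\label{eq:coh}
(1+\iota)\,\bw\subset\cG'\Lambda\qquad\text{for some }\iota\in\fp'\Lambda .
\end{equation}
Expand these relations in a presentation of $B'$ over $A$, for all earlier charts, and add the relations $\langle\gamma_j,\bw\rangle=0$. This gives a finite system of polynomial equations over $A$, with a solution in $\widehat A_\fp$. By Artin's approximation theorem \cite{Art69}, it has a solution in the henselization of $A_\fp$, congruent to the given one modulo $\fp^N$.

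The new solution is defined over an \'etale neighbourhood $B$ of $\fp$ with the same residue field. From now on, $\bw$ and $\gamma_j$ denote the new solution, so that \eqref{eq:coh} holds with $\Lambda=B\otimes_AB'$. Let $\cG$ be generated by $\bw$. By localizing $B$ and choosing $h$ sufficiently divisible, we ensure that $B/\fp B=A_h/\fp A_h$, that $h$ is as announced, and that:
\begin{itemize}
\item[($\alpha$)] the $\fp$-adic graded module of $EB/\cG$ is free over $B/\fp B$;
\item[($\beta$)] for some $c\in R$, the values of the $\gamma_j$ at any $R$-point of the stratum span a space containing a $c$-definite matrix.
\end{itemize}
Here ($\alpha$) is generic freeness. For ($\beta$), take the constant $c$ from Proposition~\ref{pr:formal}(ii). The points of $V(\fp)$ where the condition fails form a semi-algebraic set. If it were Zariski dense, the condition would fail at some ordering of the residue field of $\fp$, which is excluded.

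\smallskip\noindent\emph{Step 2: proof of (C1).}
The relations above, the \'etaleness of $B$, the isomorphism $B/\fp B=A_h/\fp A_h$ and ($\beta$) all specialize. Fix an index $i$ for which they do, and for which (C1) holds for the earlier charts. Suppose that $(\cG_i+W_iB_i)/W_iB_i\ne0$. Let $\fq$ be a minimal prime of its support, and let $\fr$ be the prime of $A_i$ below $\fq$.

Assume first that $\fr$ lies in an earlier stratum. Then $B_i\otimes_{A_i}B'_i$ has a prime above $\fq$, and $1+\iota_i$ is invertible at this prime. There we have $\cG_i\subset\cG'_i\subset W_i$, by \eqref{eq:coh} and (C1). By faithful flatness, $\fq$ is not in the support, a contradiction.

Hence $\fr$ lies in the new stratum. So $(B_i)_\fq$ and $(A_i)_\fr$ have the same completion, which we call $\mathcal O$. By ($\beta$) and Tarski's principle, the residues of the $(\gamma_j)_i$ at $\fr$ span a balanced space, with the real constant $c_i$. By Lemma~\ref{le:round}, some $\mathcal O$-linear combination $\gamma$ of these matrices has residue $TT^\top$, with $T$ of full row rank. The map $T\mapsto TT^\top$ is smooth at such a matrix. By Hensel's lemma, we may thus assume that $\gamma=TT^\top$ over $\mathcal O$. Then $\bw'=\bw_iT$ is a null family over $\mathcal O$, and it generates $\cG_i\mathcal O$.

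By minimality of $\fq$, we have $\fr^M\bw'\subset W_i\mathcal O$ for some $M$. Let $U=\{v\in E_i:\fr^Mv\subset W_i\}$. By flatness, $\bw'\subset U\mathcal O$. Choose a family $\bv$ in $U_\fr$ congruent to $\bw'$ modulo $\fr^{2M}U\mathcal O$. Then
\[
\sum_kq_i(v_k)\in\fr^{2M}b_i(U,U)\mathcal O\subset b_i(W_i,W_i)\mathcal O .
\]
By faithful flatness, this sum lies in $b_i(W_i,W_i)_\fr$. By Lemma~\ref{le:null}, $\bv\subset(W_i)_\fr$. Since $\fr^{2M}U\subset W_i$, we get $\bw'\subset W_i\mathcal O$. This contradicts the choice of $\fq$.

\smallskip\noindent\emph{Step 3: proof of (C2) and (C3).}
Let $U\in\cF$. By (C1) and Lemma~\ref{le:upper}, $\cG_i\subset U_iB_i$ for almost all $i$. So $\cG\subset UB$ by (S1). Hence $\cG\widehat A_\fp\subset\cW_\fp$. The family $\bw$ is congruent modulo $\fp^N$ to a generating family of $\cW_\fp$, so \eqref{eq:AR} and Nakayama's lemma give (C2).

By ($\alpha$), each module $EB/(\cG+\fp^MEB)$ injects into its localization at $\fp$. So (C3) follows from (C2) and Proposition~\ref{pr:formal}(i).
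\end{proof}

\subsection{Semi-algebraicity of the bad points}

To the input $(f,g)$ we attach the quadratic form
\[
q(v_0,\dots,v_{m+1})=\sum_{j=0}^mg_jv_j^2-fv_{m+1}^2 .
\]
Let $e$ be the last basis vector. For a submodule $U$, let $J(U)$ be the ideal generated by the elements $\sum_{j=0}^mg_jv_jv'_j$, with $v,v'\in U$.

\begin{lemma}\label{le:crit}
Let $A$ be $\R[X]$ or one of its localizations, let $\cQ=\sum_j\Sigma[A]g_j$, and let $W=W(q)$ over $A$. If $f\in\cQ$, then
\begin{equation}\label{eq:crit}
e\in W\quad\text{and}\quad f\in J(W).
\end{equation}
Conversely, \eqref{eq:crit} implies that $sf\in\cQ$ and $(1+s's)f\in\cQ$ for some $s\in1+\Sigma[A]$ and $s'\in\Sigma[A]$. If $A$ is local, \eqref{eq:crit} is equivalent to $f\in\cQ$.
\end{lemma}

\begin{proof}
A representation of $f$ gives a null family made of $e$ and of multiples of the other basis vectors. This proves \eqref{eq:crit}.

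Conversely, take a null family $\bw$ that contains $e$ and generates $W$. Let $\langle\cdot,\cdot\rangle_0$ be the pairing associated with the form $\sum_{j\le m}g_jv_j^2$. Nullity means that $sf=\langle I,\bw\rangle_0$, where $s\in1+\Sigma[A]$ is the sum of the squares of the last coordinates. Thus $sf\in\cQ$. Since $f\in J(W)$, we have $f=\langle\gamma,\bw\rangle_0$ for some $\gamma$. With $s'$ given by \eqref{eq:dom}, we get $(1+s's)f=\langle s'I+\gamma,\bw\rangle_0\in\cQ$.

In a local ring, one of the sums of squares $s$ and $1+s's$ is a unit, and its inverse is a sum of squares.
\end{proof}

\begin{theorem}\label{th:main}
Fix $n,m,d$. The set of triples $(f,g,z)$, where $f,g_1,\dots,g_m\in\R[X]$ have degree at most $d$ and $z\in\cB(f,g)\subset\C^n$, is semi-algebraic and defined over $\Q$.
\end{theorem}

\begin{proof}
Let $(f,g,z)$ be a triple over $R$, with $z\in R(\sqrt{-1})^n$. Let $\fm\subset R[X]$ be the maximal ideal of $z$. Then $\fm_i$ is the maximal ideal of $z_i$ for almost all $i$. We claim that $z_i\notin\cB(f_i,g_i)$ for almost all $i$ if and only if
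\begin{equation}\label{eq:P}
e\in U_\fm\quad\text{and}\quad f\in J(U)_\fm\qquad\text{for all }U\in\cF .
\end{equation}
Here $g_i$ denotes the specialization of the tuple $g$. By Lemmas~\ref{le:null} and \ref{le:crit}, $z_i$ is not bad exactly when
\begin{equation}\label{eq:Pi}
e\in(W_i)_{\fm_i}\quad\text{and}\quad f_i\in J(W_i)_{\fm_i}.
\end{equation}
If \eqref{eq:Pi} holds for almost all $i$, then \eqref{eq:P} follows from Lemma~\ref{le:upper} and from (S1), applied to colon ideals.

Assume \eqref{eq:P}. Then $e\in\cW_\fm$. By Proposition~\ref{pr:formal}(i), $f\in J(\cW_\fm)+\fm^N\widehat A_\fm$ for all $N$, and so $f\in J(\cW_\fm)$. Take a chart at $\fm$. By (C2), some $h'\in B\setminus\fm B$ satisfies $h'e\in\cG$ and $h'f\in J(\cG)$. These relations specialize. Together with (C1) and faithful flatness, they give \eqref{eq:Pi}. This proves the claim.

Let $Y$ be the set in the statement, viewed as a set of real parameter vectors. Enumerate the polynomials with integer coefficients in these parameters. Suppose that $Y$ is not semi-algebraic over $\Q$. Then, for each $i$, there are $\lambda_i\in Y$ and $\lambda'_i\notin Y$ at which the first $i$ polynomials have the same signs.

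The classes $\lambda,\lambda'$ of these two sequences in the ultrapower give the same sign to every integer polynomial. So the real closures of $\Q(\lambda)$ and $\Q(\lambda')$ in $\R^*$ are isomorphic, by an isomorphism sending $\lambda$ to $\lambda'$. Condition \eqref{eq:P} is invariant under this isomorphism. By the claim, it fails for $\lambda$ and holds for $\lambda'$. This is a contradiction.
\end{proof}

\begin{corollary}
The sum of the degrees of the irreducible components of $\cB(f,g)$ is bounded in terms of $n,m,d$. In particular, so is the number of isolated bad points.
\end{corollary}

\begin{proof}
The intersections of the sets $\cB(f,g)$ with complex affine subspaces form a semi-algebraic family. Hence they have a bounded number of isolated points. A generic subspace of codimension $k$ gives at least as many isolated points as the total degree of the components of dimension $k$.
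\end{proof}

\section{Exact Reznick, Schm\"udgen and Putinar's representations}\label{sec:global}

The next statement is a case of Scheiderer's archimedean local-global principle \cite{Sch06}. We include a proof, which is short given Lemma~\ref{le:crit}.

\begin{lemma}\label{le:arch}
Assume that $(N-G_n)\,\cQ(g)\subset\cQ(g)$ for some real $N>0$. Then $f\in\cQ(g)$ if and only if $\cB(f,g)=\emptyset$.
\end{lemma}

\begin{proof}
If $f\in\cQ(g)$, the choice $h=1$ shows that there is no bad point. Conversely, assume that there is none. Then \eqref{eq:crit} holds at every maximal ideal, hence over $\R[X]$. Take $s$ and $s'$ from Lemma~\ref{le:crit}.

The set $T=\Sigma+\Sigma\,(N-G_n)$ is an archimedean preordering, and $T\cQ(g)\subset\cQ(g)$. Choose a real $c\ge2$ with $c-s\in T$ and $c-s'\in T$. Then $sf$ and $(1+cs)f$ lie in $\cQ(g)$. Put
\[
y=1-s/c,\qquad \theta=1-1/c,\qquad p=c^{-1}(1+y+\dots+y^{r-1}).
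\]
Both $y$ and $\theta-y$ lie in $T$. Hence $p-1/c\in T$ and $\theta^r-y^r\in T$, so that $p-cy^r\in T$ for large $r$. Since $ps=1-y^r$, we conclude that
\[
f=(p-cy^r)\,sf+y^r(1+cs)f\in\cQ(g).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:global}
Fix $n,m,d$, and let $f,g_1,\dots,g_m$ range over the real polynomials of degree at most $d$. The following sets are semi-algebraic and defined over $\Q$:
\begin{itemize}
\item[(i)] for even $d$, the forms $f$ of degree $d$ such that $G_n^Df\in\Sigma$ for some $D\in\N$;
\item[(ii)] the pairs $(f,g)$ such that $S$ is compact and $f\in\cT(g)$;
\item[(iii)] the triples $(f,g,N)$, with $N>0$, such that $f\in\cQ(g)+(N-G_n)\,\cQ(g)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main} and the Tarski-Seidenberg theorem, the absence of bad points is a semi-algebraic condition over $\Q$. So it suffices to check that Lemma~\ref{le:arch} applies.

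For (i), a form of even degree has a Reznick's representation if and only if it is SOS modulo $1-G_n$ \cite{KLP05}. This means that it lies in $\cQ(1-G_n,G_n-1)$, which is stable under multiplication by $1-G_n$.

For (ii), compactness of $S$ is a semi-algebraic condition. The preordering $\cT(g)$ is the quadratic module of the $2^m$ products. It is stable under multiplication, and it contains some $N-G_n$ by Schm\"udgen's theorem.

For (iii), the set in question is the quadratic module generated by the $g_j$ and the $(N-G_n)g_j$, for $0\le j\le m$. It is stable under multiplication by $N-G_n$.
\end{proof}

The minimum $f^\star$ of $f$ over a non-empty compact set $S$ is a semi-algebraic function of $(f,g)$. So the inputs with $f-f^\star\in\cT(g)$, for which the hierarchy of Schm\"udgen's representations certifies the exact minimum, also form a semi-algebraic set. The same holds for the SOS hierarchy on the sphere. Applying (i) to the quartics $\sum M_{kl}X_k^2X_l^2$ shows that the union of Parrilo's inner approximations of the copositive cone \cite{Par00} is semi-algebraic.

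\begin{corollary}
For each fixed $(n,m,d)$ and each set in Theorem~\ref{th:global}, there is an algorithm that decides membership for inputs with integer coefficients of bit size $\tau$ in time quasi-linear in $\tau$.
\end{corollary}

\begin{proof}
Evaluate the finitely many integer polynomials that describe the set.
\end{proof}

Lemma~\ref{le:arch} fails for general archimedean quadratic modules, and so our argument does not cover Putinar's representations without the extra products in (iii).

\begin{example}\normalfont
Let $g=(X_3,1-G_3)$ and $f=X_3M(X_1,X_2)$, where $M$ is the Motzkin polynomial. A non-negative bivariate polynomial has no bad points \cite{Sch01}, so $\cB(f,g)=\emptyset$. Suppose that $f=\sigma_0+\sigma_1X_3+\sigma_2(1-G_3)$ with $\sigma_j\in\Sigma$. Then $\sigma_0$ and $\sigma_2$ vanish on the unit disc of the plane $X_3=0$, so they are divisible by $X_3^2$. This gives $M=\sigma_1(X_1,X_2,0)$, which is impossible since $M$ is not SOS. Thus $f\notin\cQ(g)$.
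\end{example}

\section{Conclusion and perspectives}

For inputs of fixed format, the existence of a Reznick's representation, of a Schm\"udgen's representation on a compact set, or of a Hilbert-Artin's representation without a pole at a given point, is a semi-algebraic condition. No assumption is made on the zeros of the input.

The proof is by compactness. It gives no bound on the size of the semi-algebraic descriptions, and we have not shown that they can be computed from $(n,m,d)$. Nor does it bound the degree of a representation when one exists. Our representations have real coefficients. Extending the bit size estimates of \cite{MS21} to all boundary inputs that have a rational representation would require a quantitative version of Sections~\ref{sec:fields} and \ref{sec:HA}.

\appendix
\section{Appendix}

We prove Proposition~\ref{pr:disc} when the value group of the completion $\widehat K$ is dense. We write $\val=-\log|\cdot|$.

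\paragraph{Step 1: passing to a spherically complete field.}
Let $\Omega$ be a maximal immediate extension of $\widehat K$. It is spherically complete. The residue characteristic is zero, so $\widehat K$ is an elementary subfield of $\Omega$ by the Ax-Kochen-Ershov theorem \cite{AK65}. We claim that $q$ is not full over $\Omega$.

Suppose that $\bv$ is a spanning family over $\Omega$, balanced with constant $c$. By quantifier elimination, the existence of a $c$-definite $\gamma$ with $\langle\gamma,\bv\rangle=0$ depends only on the signs of finitely many polynomials $p_l$, with coefficients in $K$, in the coordinates of $\bv$. Record which $p_l$ vanish at $\bv$. Each choice of signs for the others that violates the condition is realized by no ordering of $\Omega$. So $-1$ lies in the preordering generated by the corresponding elements $\pm p_l(\bv)$.

These finitely many identities, together with the recorded vanishing pattern and the spanning condition, form an existential statement that implies fullness. It then holds in $\widehat K$, contrary to (b).

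\paragraph{Step 2: the initial form.}
Apply Lemma~\ref{le:norm} over $\Omega$. Since the value group is dense, (i) shows that $\|\cdot\|$ is a norm on $F'$. Replacing $(v,w)$ by $(av,a^{-1}w)$ in (ii) gives $\|b'(v,w)\|\le\|v\|\,\|w\|$. Finite-dimensional normed spaces over $\Omega$ have orthogonal bases \cite[\S2.4.4]{BGR84}. Let $(e_j)$ and $(\xi_l)$ be such bases of $E'$ and $F'$, and write
\[
b'(e_j,e_k)=\sum_lc_{jkl}\,\xi_l,\qquad \alpha_j=-\log\|e_j\|,\qquad \beta_l=-\log\|\xi_l\| .
\]
Each non-zero coefficient has a non-negative \emph{slack} $\val(c_{jkl})+\beta_l-\alpha_j-\alpha_k$.

Let $L\subset\Omega$ be generated over $K$ by the $c_{jkl}$ and the coefficients of $\phi$ and $\psi$. By resolution of singularities \cite{Hir64}, the valuation ring of $L$ dominates the local ring $\mathcal O$ of a point on a smooth model of $L/R$, with a regular system of parameters $x_1,\dots,x_p$ such that every non-zero $c_{jkl}$ is a unit times a Laurent monomial in the $x_j$. Let $\Gamma_0$ be the group generated by the $\val(x_j)$, and let $r\ge1$ be its rank. Let $\kappa_1\subset\Omega$ be a coefficient field containing $R$. It is real. Abhyankar's inequality for $K$ gives $\operatorname{trdeg}_R\kappa_1+r\le\rho$.

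Consider the $\Q$-span of $\Gamma_0$, the $\alpha_j$ and the $\beta_l$. By approximating its inclusion in $\R$, we find a $\Q$-valued linear form $\lambda$ on it that is positive on all $\val(x_j)$ and on all non-zero slacks. Scale it so that $\lambda(\Gamma_0)=\Z$. Choose $s_1,\dots,s_{r-1},t\in\Omega$ whose values form a basis of $\Gamma_0$, on which $\lambda$ takes the values $0,\dots,0,1$. These elements are algebraically independent over $\kappa_1$. The field $\kappa=\kappa_1(s_1,\dots,s_{r-1})$ is real, of transcendence degree less than $\rho$ over $R$.

For $a\in\Omega$ with $\val(a)\in\Gamma_0$, there is a unique term $\ini(a)=a_0s^\mu t^\nu$, with $a_0\in\kappa_1$, such that $\val(a-\ini(a))>\val(a)$. The map $\ini$ is multiplicative, and $\nu=\lambda(\val a)$. Let $q^{\ini}$ be obtained from $q'$ by deleting the coefficients of positive slack and replacing each other non-zero $c_{jkl}$ by $\ini(c_{jkl})$. By orthogonality,
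\[
\|b'(v,w)-b^{\ini}(v,w)\|<\|v\|\,\|w\|\qquad\text{for all non-zero }v,w .
\]
By Lemma~\ref{le:norm}(iii), $q^{\ini}$ has no non-zero balanced family over $\Omega$. Hence it has none over $\kappa(t)$.

\paragraph{Step 3: the embedding.}
Let $y_1,\dots,y_{p'}\in\mathcal O$ lift a transcendence basis of the residue field $k$ of $\mathcal O$ over $R$. Then $p+p'$ is the transcendence degree of $L/R$. By Cohen's theorem, $\widehat{\mathcal O}=k[[x_1,\dots,x_p]]$, for a coefficient field containing $R(y_1,\dots,y_{p'})$. Map $k$ into $\kappa_1$ by the residue map, and send
\[
x_j\longmapsto\ini(x_j)\big(1+t\exp(t^j)\big)\in t\,\kappa[[t]] .
\]
The images of the $x_j$ and $y_j$ are algebraically independent over $R$. So the resulting map is injective on $\mathcal O$, and it extends to an $R$-embedding $\iota:L\to\kappa((t))$. By construction, $\iota(c_{jkl})=\ini(c_{jkl})(1+O(t))$ for all non-zero coefficients.

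\paragraph{Step 4: conclusion.}
Suppose that $q$ is full over $\kappa((t))$. Then $\iota(q')$ has a non-zero balanced family $\bv$, with some constant $c$. Give $t^\nu e_j$ the weight $\nu+\lambda(\alpha_j)$, and give $t^\nu\xi_l$ the weight $\nu+\lambda(\beta_l)$. By the choice of $\lambda$, the map $\iota(b')$ does not lower the total weight, and its weight-preserving part is $b^{\ini}$. Let $\omega$ be the least weight occurring in $\bv$, and let $\bv^\omega$ be the part of $\bv$ of weight $\omega$. It is a non-zero family over $\kappa[t,t^{-1}]$.

Let $K'$ be a real closed extension of $\kappa(t)$. Embed $\kappa((t))$ in the field of Puiseux series over $K'$ by sending $t$ to a new variable $\tau$. Over this real closed field, there is a $c$-definite $\gamma$ with $\langle\gamma,\bv\rangle=0$. Its entries are bounded by $c$, so they have non-negative order, and its constant term $\gamma_0$ is $c$-definite over $K'$.

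The part of weight $2\omega$ of the relation says that $\langle\gamma_0,\bv^\omega\rangle=0$ for $q^{\ini}$. This is an identity of Laurent polynomials in $\tau$, in which we may set $\tau=t$. Hence $\bv^\omega$ is a balanced family of $q^{\ini}$ over $\kappa(t)$. This contradicts Step 2. \hfill$\square$

\end{document}
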